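# A König theorem for systems of holomorphic equations

Claude

*Autonomous unpublished manuscript*

## Abstract

König's theorem recovers the zero of a holomorphic function of one variable that is nearest to a point $x$ from the Taylor coefficients at $x$. We extend it to $m$ equations in $d$ complex unknowns. The step of degree $n$ solves one linear least squares problem built from the derivatives of order at most $n$, and it is defined whatever the rank of the Jacobian. Assume that the system is holomorphic near a closed ball centred at $x$ and has a zero inside that ball. We prove that, for almost every such $x\in\mathbb C^d$, the step converges to the nearest zero as $n\to\infty$, even if that zero is multiple, singular or not isolated. At a simple zero the convergence is geometric, and the iteration with fixed $n$ has order at least $n+1$. The singular values of the same matrix give the distances of the successive zeros in the ball. Finally, for $d\ge2$, no formulas that are complex rational in the Taylor coefficients converge to the nearest zero locally uniformly in the data.

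*Key words:* Systems of nonlinear equations, König's theorem, Higher order methods, Macaulay matrix, Basins of attraction.

## 1. Introduction

We consider the following problem:

$$\text{given } F=(f_1,\dots,f_m):\Omega\to\mathbb C^m,\quad\text{find a point of } Z=\{z\in\Omega: F(z)=0\},\tag{1.1}$$

where $\Omega\subset\mathbb C^d$ is open and $F$ is holomorphic. Newton's method and its higher order variants solve (1.1) from points close to a simple zero, that is, a zero where the Jacobian has rank $d$. We ask whether raising the order can replace both the good starting point and the regularity of the zero.

For one equation $f=0$ in one unknown the answer is classical. Write $1/f(x+z)=\sum c_kz^k$. König [15] proved that

$$x+c_{n-1}/c_n\longrightarrow\zeta\qquad(n\to\infty)\tag{1.2}$$

if $\zeta$ is simple and is the only nearest zero in a disc of holomorphy centred at $x$. The left side is Newton's step for $n=1$ and Halley's for $n=2$. For polynomials, the basins of these iterations tend to the Voronoi cells of the zeros [3], [14]. Hadamard [12] obtained the distances of the further zeros from the same coefficients.

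For a system there is no function $1/F$, and the known results are of other kinds. Multivariate Padé theory [5] concerns the polar set of a single function. Power iterations in the quotient algebra [18] select a root of a polynomial system with finitely many roots. Moment relaxations [16] can minimize a distance, but they use polynomial data and semidefinite programming. The iteration of Shub and Smale [20] finds some zero of a generic square polynomial system. Deflation [10], [17] and the rank-$r$ Newton iteration [22] treat isolated singular zeros and semiregular zeros, respectively, from nearby points. To our knowledge, no counterpart of (1.2) for general holomorphic systems is known.

Our starting point is the *embedded-relaxed* method of Germani, Manes, Palumbo and Sciandrone [9]. They embed a scalar equation in the system $f=f^2=\dots=f^n=0$, truncate the Taylor series at degree $n$, and treat the monomials as independent unknowns. They obtain order $n+1$ and propose the extension to systems. Their step is the Taylor polynomial of the local inverse of $f$, evaluated at $0$, so raising $n$ need not help. For $f(z)=z^2-1$ the steps diverge when $0<x<1/\sqrt2$.

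We keep their truncation and relaxation, but embed (1.1) in

$$z^\beta f_i(x+Rz)=0,\qquad |\beta|\le n,\quad i=1,\dots,m,\tag{1.3}$$

where the closed ball $\bar B(x,R)$ lies in $\Omega$. We solve the relaxed system by weighted least squares and read the new point $\Phi_n(x)$ from the unknowns of degree one. We prove the following.

1. For almost every $x\in\mathbb C^d$ with $\bar B(x,R)\subset\Omega$ and $\operatorname{dist}(x,Z)<R$, the point $\Phi_n(x)$ tends to the nearest zero. Nothing is assumed about $m$, the Jacobian, or the dimension and singularities of $Z$ (Theorem 4.1).
2. At a simple zero $\zeta$ with $\bar B(\zeta,R)\subset\Omega$, the iteration has order at least $n+1$. For large $n$, its basin contains any given compact set of points as in item 1 that have $\zeta$ as their only nearest zero (Theorem 4.2).
3. For every $x\notin Z$, the small singular values of the relaxed system determine the distances of the successive zeros in $B(x,R)$ (Theorem 4.3).
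4. If $d\ge2$, formulas that are complex rational in the Taylor coefficients, as (1.2) is, fail on a fixed compact family of quadratic systems on which $\Phi_n$ converges uniformly (Theorem 4.4).

Linear relaxations of this type are standard for polynomials [7]. Up to weights, our matrix is the Macaulay matrix used in [6] to compute the multiplicity at a zero; here it is used away from the zeros. In one variable, the link between zeros and exponentially small singular values of Toeplitz sections is known [2], also for common zeros [13].

Section 2 contains the estimates on which the method rests. The algorithm is defined in Section 3 and analysed in Section 4. Section 5 gives a computational scheme.

## 2. Preliminary results

Except in Lemma 2.2, we take $x=0$ and $R=1$ in this section. Thus $F$ is holomorphic near the closed unit ball, and we assume $F(0)\ne0$. We write $B_r=B(0,r)$ and $F\cdot g=\sum f_ig_i$. Positive constants $c,C$ may change from line to line and never depend on the truncation degrees.

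For a power series $h=\sum h_\alpha z^\alpha$, let $h_{[k]}$ be its homogeneous part of degree $k$ and $p_nh$ its Taylor polynomial of degree $n$. Let $\mathcal P_n$ be the space of polynomials of degree at most $n$. We use the Bombieri, or Drury–Arveson, norm [1]

$$\|h\|^2=\sum_\alpha\frac{\alpha!}{|\alpha|!}|h_\alpha|^2,$$

with $\|g\|^2=\sum\|g_i\|^2$ for vectors. It is unitarily invariant. For $P$ homogeneous of degree $k$ it satisfies the standard inequalities

$$\max_{|z|=1}|P|\le\|P\|\le(k+1)^d\max_{|z|=1}|P|,\qquad\|Ph\|\le\|P\|\,\|h\|.\tag{2.1}$$

Hence $\|F\cdot g\|\le C_F\|g\|$, where $C_F=\sum_{i,k}\|(f_i)_{[k]}\|<\infty$. By Cauchy's estimates, if $g$ is holomorphic on $B_{r'}$ and $0<r<r'\le1$, then

$$\|p_ng\|\le C(r,r',d)\,r^{-n}\sup_{B_{r'}}|g|.\tag{2.2}$$

Besides basic local analytic geometry [4], [11], we use three classical facts.

* **(A)** If a holomorphic function on a ball belongs, at each point, to the ideal generated by finitely many given holomorphic functions, then it is a combination of them with coefficients holomorphic on the ball (Cartan's Theorem B [11]).
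* **(B)** Every effective divisor on a ball is the divisor of a holomorphic function [11].
* **(C)** Every holomorphic germ solving a homogeneous linear system with polynomial coefficients is a combination, with holomorphic coefficients, of polynomial solutions (flatness [19]).

The following seminorm takes the place of the series $1/f$:

$$N_n(h)=\min\{\|g\|:\ g\in\mathcal P_n^m,\ p_n(F\cdot g)=p_nh\}.\tag{2.3}$$

It is finite because $F(0)\neq0$. It is nondecreasing in $n$, and on $\mathcal P_n$ it is a Hilbert norm.

**Lemma 2.1.** *For power series $g,h$ and a homogeneous polynomial $P$ of degree $k$,*

$$N_n(F\cdot g)\le\|p_ng\|,\qquad N_{k+L}(Ph)\le\|P\|\,N_L(h).\tag{2.4}$$

*There is a polynomial vector $g$ such that $u=1-F\cdot g$ satisfies*

$$p_nu=0,\qquad\|u\|\le C_FN_n(1).\tag{2.5}$$

*For every zero $\zeta\in B_1$,*

$$1/N_n(1)\le C_F\,|\zeta|^{n+1}(1-|\zeta|^2)^{-1/2}.\tag{2.6}$$

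**Proof.** For the first inequality use $p_ng$ in (2.3). For the second, multiply the minimizer for $N_L(h)$ by $P$. If $g$ is the minimizer for $N_n(1)$, then $-u$ is the part of $F\cdot g$ of degree greater than $n$, which gives (2.5). Finally $1=u(\zeta)\le\sum_{k>n}\|u_{[k]}\||\zeta|^k$, and the Cauchy–Schwarz inequality gives (2.6). ∎

We call $\zeta\in Z$ *strongly nearest* to $x$ if, for some $c_0\in(0,1)$,

$$|z-x|^2\ge|\zeta-x|^2+c_0|z-\zeta|^2\qquad\text{for all }z\in Z.\tag{2.7}$$

This is a condition on the position of $x$, and it allows $Z$ to be singular at $\zeta$.

**Lemma 2.2.** *Let $\bar B(x,R)\subset\Omega$ and $\operatorname{dist}(x,Z)<R$. A strongly nearest zero exists if $x$ lies outside a Lebesgue null set depending only on $Z$. It also exists whenever the nearest zero is unique and isolated.*

**Proof.** A nearest zero $\zeta$ exists by compactness. The function

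$$\chi(x)=|x|^2-\operatorname{dist}(x,Z)^2=\sup_{z\in Z}\big(2\operatorname{Re}\langle x,z\rangle-|z|^2\big)$$

is convex on $\mathbb C^d$. By Alexandrov's theorem [8] it has a second order expansion at almost every $x$. At such a point

$$\chi(x+v)\le\chi(x)+2\operatorname{Re}\langle v,\zeta\rangle+C|v|^2$$

for small $v$. After enlarging $C>1$ this holds for all $v$, since $\chi(x+v)\le|x+v|^2$. Bounding the left side below by $2\operatorname{Re}\langle x+v,z\rangle-|z|^2$ gives

$$|z-x|^2-|\zeta-x|^2\ge2\operatorname{Re}\langle v,z-\zeta\rangle-C|v|^2.$$

The choice $v=(z-\zeta)/C$ yields (2.7).

If $\zeta$ is unique and isolated, then $\operatorname{dist}(x,Z\setminus\{\zeta\})>|\zeta-x|$, and (2.7) follows from $|z-\zeta|\le2|z-x|$. ∎

For the rest of this section, $\zeta$ is strongly nearest to $0$ and $0<\delta=|\zeta|<1$. We may assume $d\ge2$, because adding a dummy variable preserves (2.7) and does not change $N_n$ on functions of the original variable. After a unitary change of variables, $\zeta=(\delta,0,\dots,0)$. Write $z=(z_1,z')$ and introduce coordinates centred at $\zeta$:

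$$t=z_1/\delta-1,\qquad w=z'/z_1,\qquad |z|^2=\delta^2|1+t|^2(1+|w|^2).\tag{2.8}$$

In the ring $\mathcal O_\zeta$ of germs at $\zeta$, let $I$ be the ideal generated by the $f_i$. Let $\mathfrak q$ be the ideal generated by the components of $z'$, or equivalently of $w$.

We first enclose $Z$ in a hypersurface that also stays outside $B_\delta$.

**Lemma 2.3.** *There are $\kappa\in(0,1/2)$ and a Weierstrass polynomial*

$$W(t,w)=t^\mu+W_1(w)t^{\mu-1}+\dots+W_\mu(w)\in I$$

*whose roots satisfy $|t|\le\kappa|w|^2$ for small $w$. In particular $W_j\in\mathfrak q^{2j}$.*

**Proof.** By (2.7) and $|z-\zeta|\ge|z'|$, the points of $Z$ near $\zeta$ satisfy

$$|1+t|^2\big(1+(1-c_0)|w|^2\big)\ge1.\tag{2.9}$$

Choose $\kappa$ with $(1-c_0)/2<\kappa<1/2$. In $\mathbb C^{d-1}$ let $K=\{\kappa|v|^2\le1\}$. Let $U\supset K$ be a concentric open ball on whose closure $(1-c_0)|v|^2<2$.

Let $\tilde F(s,v)$ be obtained from $F$ by setting $t=s^2$ and $w=sv$. Its Taylor coefficients in $s$ are polynomials in $v$.

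Let $v_0\in\bar U$. Near $(0,v_0)$, the zeros of $\tilde F$ lie in $\{s=0\}$. Otherwise the zero set contains a holomorphically parametrized disc centred at $(0,v_0)$ on which $s$ is nonconstant. By the open mapping theorem, there are then zeros tending to $(0,v_0)$ with $s\ne0$ purely imaginary. For these, (2.9) reads

$$(1-|s|^2)^2\big(1+(1-c_0)|s|^2|v|^2\big)\ge1.$$

In the limit $(1-c_0)|v_0|^2\ge2$, a contradiction. By the local Nullstellensatz and compactness, a single power $s^M$ therefore lies in the ideal of $\tilde F$ at every point of $\{0\}\times\bar U$.

Consider the congruence

$$\tilde F(s,v)\cdot\gamma(s,v)\equiv q(v)s^M\pmod{s^{M+1}},\tag{2.10}$$

with $\gamma$ of degree at most $M$ in $s$. It is a finite homogeneous linear system over $\mathbb C[v]$ for $q$ and the coefficients of $\gamma$. At each $v_0\in U$ it has a holomorphic solution with $q=1$. By (C), it has a polynomial solution with $q(v_0)\ne0$.

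The polynomials $q$ that occur in polynomial solutions thus form an ideal with no common zero in $U$. By (A), some holomorphic combination of its generators equals $1$ on $U$. Replacing the coefficients by Taylor polynomials of high degree, we obtain a polynomial solution of (2.10) in which $q$ has no zero on $K$.

Multiply this solution by $q(-v)s^{2\mu-M}$, with $\mu$ so large that every monomial $s^av^\beta$ of the new $\gamma$ has $a\ge|\beta|$. Then average over $(s,v)\mapsto(-s,-v)$, which leaves $\tilde F$ unchanged. The surviving monomials have $a-|\beta|$ even, so they are monomials in $t$ and $w$. We obtain $\psi\in I$ with

$$\psi(s^2,sv)=s^{2\mu}\big(q(v)q(-v)+O(s)\big)\qquad\text{uniformly for }v\in K.$$

Thus $\psi(t,0)$ has order $\mu$, and $\psi(t,w)\neq0$ for small $t\ne0$ with $\kappa|w|^2\le|t|$. The Weierstrass polynomial of $\psi$ has the required roots, and hence $|W_j|\le C|w|^{2j}$. ∎

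**Lemma 2.4.** *There are $r_0\in(\delta,1)$, a neighbourhood $V$ of $\zeta$ and a holomorphic map $G:B_{r_0}\to\mathbb C^m$ such that $\varphi=F\cdot G$ has the same divisor as $W$ in $V\cap B_{r_0}$ and no other zeros. Its only zero in $\bar B_\delta$ is $\zeta$. For every $h$ holomorphic on $B_{r_0}$,*

$$N_L(h)\le C_h\,L^{\mu+d}\,\delta^{-L},\qquad L\ge1.\tag{2.11}$$

**Proof.** Since $\kappa<1/2$, every zero $z\neq\zeta$ of $W$ near $\zeta$ satisfies

$$|z|^2\ge\delta^2(1-\kappa|w|^2)^2(1+|w|^2)>\delta^2.$$

Take a small open ball $V$ around $\zeta$ such that, near $\bar V$, this holds and $W$ is a holomorphic combination of the $f_i$. The compact sets $\{W=0\}\cap\partial V$ and $(Z\cap\bar B_1)\setminus V$ miss $\bar B_\delta$, so they miss $B_{r_0}$ for some $r_0\in(\delta,1)$.

The divisor of $W$ in $V\cap B_{r_0}$ is therefore a divisor on $B_{r_0}$. By (B) it is the divisor of a function $\varphi$. This function lies locally in the ideal of $F$ everywhere, so (A) gives $G$.

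For $z\in B_\delta$ near $\zeta$, each root $t_j$ of $W(\cdot,w)$ corresponds to a point of norm at least $\delta$. Hence $|t-t_j|\ge c(\delta-|z|)$. It follows that $|\varphi(z)|\ge c(\delta-|z|)^\mu$ throughout $B_\delta$. Cauchy's estimate at radius $\delta(k+1)/(k+2)$ and (2.1) give

$$\|(hG/\varphi)_{[k]}\|\le C_h(k+1)^{\mu+d}\delta^{-k}.$$

Since $h=F\cdot(hG/\varphi)$, inequality (2.11) follows from (2.4). ∎

The bound (2.11) loses a power of the degree. The next lemma will let us use it only for $L$ of order $\log n$.

**Lemma 2.5.** *There are $r\in(\delta,r_0)$ and, for large $n$, homogeneous polynomials $a_{n,0},\dots,a_{n,\mu-1}$ of degree $n$ such that, for every multi-index $\beta$,*

$$\|(z')^\beta a_{n,i}\|\le C_\beta\,n^{i-|\beta|/2}\delta^{-n}.\tag{2.12}$$

*Moreover $E_n=1-\sum_{i<\mu}a_{n,i}t^i$ satisfies, for every fixed polynomial $h$,*

$$N_{n+L}(hE_n)\le C_h\,n^{\mu+d}\delta^{-n}r^{-L},\qquad0\le L\le\sqrt n.\tag{2.13}$$

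**Proof.** *Construction.* Let $\sum_{i<\mu}A_i(w)t^i$ be the remainder of $(1+t)^{-n}$ on division by $W$. The $A_i$ depend on $n$ and are holomorphic in a fixed neighbourhood of $w=0$.

This remainder is the Hermite interpolant at the roots $t_1,\dots,t_\mu$. In Newton's form, its divided difference of order $j$ is at most $Cn^j(1-\kappa|w|^2)^{-n}$ in modulus. The coefficient of $t^i$ in $\prod_{l\le j}(t-t_l)$ is $O(|w|^{2(j-i)})$.

Fix $\kappa'\in(\kappa,1/2)$. Absorbing the powers of $n|w|^2$ in the exponential, we get, for small $\eta>0$,

$$|A_i(w)|\le Cn^ie^{\kappa'n|w|^2},\qquad|w|\le2\eta.\tag{2.14}$$

Put $\tau=8\kappa'\eta^2$ and fix $r_1\in(\delta,r_0)$. Take $\eta$ so small that $\tau<1-2\kappa'$, and that the roots of $W(\cdot,w)$ correspond to points of $B_{r_1}$ when $|w|\le\eta$. Then $\theta=2\kappa'/(1-\tau)<1$. Let $A_{i,j}$ be the homogeneous part of $A_i$ of degree $j$, and define

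$$a_{n,i}=\delta^{-n}\sum_{j\le\tau n}z_1^{n-j}A_{i,j}(z')=(1+t)^n\sum_{j\le\tau n}A_{i,j}(w).$$

*Proof of (2.12).* For $1\le j\le\tau n$, apply Cauchy's estimate to (2.14) at radius $(j/(2\kappa'n))^{1/2}\le2\eta$. With (2.1), this gives

$$\|A_{i,j}\|^2\le Cn^{2i}(j+1)^{2d}(2e\kappa'n/j)^j.$$

The same holds for $j=0$ with the last factor omitted. If $Q(z')$ is homogeneous of degree $l$, then

$$\|z_1^kQ\|^2=\frac{k!\,l!}{(k+l)!}\|Q\|^2\le l!\,k^{-l}\|Q\|^2.$$

Take $k=n-j\ge(1-\tau)n$ and $Q=(z')^\beta A_{i,j}$. By Stirling's formula,

$$\|z_1^{n-j}(z')^\beta A_{i,j}\|^2\le C_\beta\,n^{2i-|\beta|}(j+1)^{2d+|\beta|+1}\theta^j.$$

These polynomials are orthogonal for different $j$. Summing proves (2.12). In particular,

$$|E_n(z)|\le Cn^{\mu-1}(|z|/\delta)^n,\qquad\delta\le|z|\le1.\tag{2.15}$$

*Proof of (2.13).* Let $H=hE_nG/\varphi$, so that $F\cdot H=hE_n$. By (2.4) and (2.1), it suffices to show that

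$$|H_{[k]}(\xi)|\le C_hn^{\mu-1}\delta^{-n}r^{-L}\qquad(|\xi|=1,\ k\le n+L).\tag{2.16}$$

The left side is a Taylor coefficient of $H$ on the line $\mathbb C\xi$. Call this line *near* if it has a direction $(1,w)$ with $|w|\le\eta$, and *far* otherwise.

By Lemma 2.4 and compactness, there is $r\in(\delta,r_1)$ such that $|\varphi|\ge c$ on the far lines within $\bar B_r$. On these lines, (2.16) follows from (2.15) and Cauchy's estimate at radius $r<1$.

On a near line write $E_n=E'+E''$, where

$$E'=1-(1+t)^n\sum_iA_i(w)t^i,\qquad E''=(1+t)^n\sum_it^i\sum_{j>\tau n}A_{i,j}(w).$$

Both are polynomials on the line. Cauchy's estimate at radius $2\eta$ gives $|A_{i,j}(w)|\le Cn^ie^{\tau n/2}2^{-j}$. With $\lambda=(\sqrt e/2)^\tau<1$, it follows that

$$|E''|\le Cn^{\mu-1}\lambda^n(|z|/\delta)^n,\qquad|z|\le1.$$

By Cauchy's estimate at radius $\delta/2$, the contribution of $E''$ to (2.16) is at most $C_hn^{\mu-1}\delta^{-n}\lambda^n(2/\delta)^L$. This suffices because $L\le\sqrt n$.

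The polynomial $E'$ vanishes at the roots of $W(\cdot,w)$, with their multiplicities. Hence $E'/\varphi$ is holomorphic on the disc $|z|\le r_1$ of the line. On the boundary circle, $|\varphi|\ge c$ uniformly over near lines, and $E'=E_n-E''$ satisfies the bound (2.15). The contribution of $E'$ is therefore at most $C_hn^{\mu-1}\delta^{-n}r_1^{-L}$. Since $r<r_1$, this proves (2.16). ∎

## 3. The higher order algorithm

Let $n\ge1$, $\bar B(x,R)\subset\Omega$ and $F(x)\ne0$. Expand $f_i(x+Rz)=\sum_\alpha f_{i,\alpha}z^\alpha$. Truncate the equations (1.3) at degree $n$ and replace each monomial $z^\alpha$ by an unknown $y_\alpha$, with $y_0=1$. The resulting linear system is inconsistent, so we solve

$$\varepsilon_n(x)^2=\min_{y_0=1}\ \sum_{i=1}^m\sum_{|\beta|\le n}\frac{|\beta|!}{\beta!}\Big|\sum_{|\alpha|\le n-|\beta|}f_{i,\alpha}\,y_{\alpha+\beta}\Big|^2.\tag{3.1}$$

Let $e_1,\dots,e_d$ be the unit multi-indices. The minimizer defines the step and the iteration:

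$$\Phi_n(x)=x+R\,(y_{e_1},\dots,y_{e_d}),\qquad x_{k+1}=\Phi_n(x_k).\tag{3.2}$$

For $x\in Z$ we set $\Phi_n(x)=x$.

**Proposition 3.1.** *Problem (3.1) has exactly one solution. In the normalization $x=0$, $R=1$, for every $\zeta\in\mathbb C^d$,*

$$\varepsilon_n=\frac1{N_n(1)},\qquad|y_{e_j}-\zeta_j|\le\frac{N_n(z_j-\zeta_j)}{N_n(1)}.\tag{3.3}$$

**Proof.** Identify $y$ with the functional $\Lambda(h)=\sum_{|\alpha|\le n}h_\alpha y_\alpha$. The monomials $(|\beta|!/\beta!)^{1/2}z^\beta$ are orthonormal. So the sum in (3.1) is the squared norm of $g\mapsto\Lambda(F\cdot g)$ on $\mathcal P_n^m$. By (2.3), this is the squared norm of $\Lambda$ on the Hilbert space $(\mathcal P_n,N_n)$.

Among functionals with $\Lambda(1)=1$, the unique one of least norm is $\langle\cdot,1\rangle_{N_n}/N_n(1)^2$, and its norm is $1/N_n(1)$. Apply it to $z_j-\zeta_j$. ∎

The proof also shows that the method commutes with unitary changes of variables.

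Two special cases are familiar. For $n=1$, the step $s$ minimizes

$$|F(x)+F'(x)s|^2+R^{-2}|F(x)|^2|s|^2.$$

This is the Levenberg–Marquardt step with the parameter choice of Yamashita and Fukushima [21]. For $d=m=1$, in the notation of (1.2),

$$\Phi_n(x)=x+\frac{\sum_{k=1}^nc_{k-1}\bar c_kR^{2k}}{\sum_{k=0}^n|c_k|^2R^{2k}}.\tag{3.4}$$

If $c_n\ne0$, this expression tends to König's step as $R\to\infty$.

## 4. Convergence results

We begin with the main theorem.

**Theorem 4.1.** *Let $F:\Omega\to\mathbb C^m$ be holomorphic, $\bar B(x,R)\subset\Omega$, and $0<\delta=\operatorname{dist}(x,Z)<R$. Suppose that a zero $\zeta$ is strongly nearest to $x$. This holds for almost every such $x$, and whenever the nearest zero is unique and isolated. Then there are $a,C>0$ such that*

$$|\Phi_n(x)-\zeta|\le C\,\frac{(\log n)^a}{\sqrt n},\qquad n\ge2.\tag{4.1}$$

*Moreover, for some $\omega\in\{0,\frac12,1,\frac32,\dots\}$,*

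$$C^{-1}(\log n)^{-a}\le n^\omega(R/\delta)^n\,\varepsilon_n(x)\le C,\qquad n\ge2.\tag{4.2}$$

**Proof.** The assertions about the hypothesis are Lemma 2.2. We use the normalizations and notation of Section 2. It suffices to treat large $n$.

For $h\in\mathcal O_\zeta$ let $\nu(h)=\sup\{j\ge0:h\in I+\mathfrak q^j\}$, which may be infinite. Then $\nu(1)=0$ and $\nu(h_1h_2)\ge\nu(h_1)+\nu(h_2)$. Define

$$\omega=\max_{0\le i<\mu}\big(i-\tfrac12\nu(t^i)\big)\ge0.$$

Since $t^\mu\equiv-\sum W_jt^{\mu-j}$ modulo $I$ and $W_j\in\mathfrak q^{2j}$, we have

$$\nu(t^i)\ge2i-2\omega,\qquad0\le i\le\mu.\tag{4.3}$$

We show that $\omega$ governs both the denominator and the numerator in (3.3).

*Lower bound.* Choose $i$ attaining the maximum and put $j=\nu(t^i)=2i-2\omega$. Consider the algebra

$$\mathcal A=\mathcal O_\zeta/(I+\mathfrak q^{j+1}).$$

In it $t^i\ne0$, while $t^{\mu(j+1)}=0$ because $t^\mu\in I+\mathfrak q$. So $\mathcal A$ is finite dimensional. The class of a germ depends only on its coefficients of $t^lw^\beta$ with $l<\mu(j+1)$ and $|\beta|\le j$. Fix a norm on $\mathcal A$.

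Take $u$ from (2.5) and write $u=\sum_{k>n}\sum_{|\beta|\le k}u_{k\beta}z_1^kw^\beta$. The monomial $z_1^kw^\beta=z_1^{k-|\beta|}(z')^\beta$ has norm at least $k^{-|\beta|/2}$. Hence $|u_{k\beta}|\le k^{|\beta|/2}\|u\|$. The coefficient of $w^\beta$ in $(1+t)^{-n}u$ is

$$\delta^n\sum_{k>n}u_{k\beta}z_1^{k-n},$$

which is bounded by $C_\beta\delta^nn^{|\beta|/2}\|u\|$ on $|z_1|\le(1+\delta)/2$. By Cauchy's estimates in $t$, the class of $(1+t)^{-n}u$ has norm at most $C\delta^nn^{j/2}\|u\|$.

On the other hand $u\equiv1$ modulo $I$, so this class equals $\sum_l\binom{-n}{l}t^l$. That is an $\mathcal A$-valued polynomial in $n$. Its degree is the largest $l$ with $t^l\ne0$ in $\mathcal A$, which is at least $i$. Its norm is therefore at least $cn^i$ for large $n$. With (2.5), we conclude that

$$N_n(1)\ge c\,n^\omega\delta^{-n}.\tag{4.4}$$

*Upper bound.* Let $h$ be one of $1,z_2,\dots,z_d,t$. Put $\ell=0$ for $h=1$, $\ell=1$ for $h=z_2,\dots,z_d$, and $\ell=2$ for $h=t$. For $i<\mu$ set $j=\max(0,2i-2\omega+\ell)$. By (4.3), $ht^i\in I+\mathfrak q^j$.

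By Lemma 2.4, the only common zero of $F$ and $z'$ in $B_{r_0}$ is $\zeta$. So (A) gives

$$ht^i=F\cdot\gamma+\sum_{|\beta|=j}(z')^\beta b_\beta,$$

with $\gamma$ and $b_\beta$ holomorphic on $B_{r_0}$ and independent of $n$. Multiply by $a_{n,i}$. For $j<L\le\sqrt n$, the estimates (2.4), (2.2), (2.11) and (2.12) yield

$$\begin{aligned}N_{n+L}(a_{n,i}ht^i)&\le\|a_{n,i}\|\,\|p_L\gamma\|+\sum_{|\beta|=j}\|(z')^\beta a_{n,i}\|\,N_{L-j}(b_\beta)\\&\le Cn^{\mu}\delta^{-n}r^{-L}+Cn^{\omega-\ell/2}L^{\mu+d}\delta^{-n-L}.\end{aligned}$$

Here we used $i-j/2\le\omega-\ell/2$. Now $h=hE_n+\sum_ia_{n,i}ht^i$, so (2.13) gives

$$\delta^{n+L}N_{n+L}(h)\le Cn^{\mu+d}(\delta/r)^L+Cn^{\omega-\ell/2}L^{\mu+d}.$$

Given a large integer $k$, take $L=\lceil A\log k\rceil$ and $n=k-L$. Choose the constant $A$ so large that the first term is $O(1/k)$. Since $\omega-\ell/2\ge-1$, we obtain

$$N_k(h)\le C\,k^{\omega-\ell/2}(\log k)^{\mu+d}\,\delta^{-k}.\tag{4.5}$$

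*Conclusion.* The components of $z-\zeta$ are $\delta t,z_2,\dots,z_d$, and for all of them $\ell\ge1$. Substituting (4.4) and (4.5) in (3.3) gives (4.1) with $a=\mu+d$. The case $h=1$ gives (4.2). ∎

At a simple zero the convergence is geometric and locally uniform, which allows us to iterate with fixed $n$. Fix $R$. For a simple zero $\zeta$ put

$$\rho(x)=\min\{R,\operatorname{dist}(x,Z\setminus\{\zeta\})\},\qquad\mathcal V(\zeta)=\{x:\bar B(x,R)\subset\Omega,\ |x-\zeta|<\rho(x)\}.$$

If $F$ is entire, $\mathcal V(\zeta)$ is the open Voronoi cell of $\zeta$ intersected with $B(\zeta,R)$.

**Theorem 4.2.** *Let $\zeta$ be a simple zero, $x_*\in\mathcal V(\zeta)$ and $|x_*-\zeta|<r<\rho(x_*)$. There are a neighbourhood of $x_*$ and a constant $C$ such that, on that neighbourhood,*

$$|\Phi_n(x)-\zeta|\le C\,r^{-n}|x-\zeta|^{n+1}\qquad\text{for all }n\ge1.\tag{4.6}$$

*If also $\bar B(\zeta,R)\subset\Omega$, the iteration (3.2) converges locally to $\zeta$ with order at least $n+1$. In that case each compact subset of $\mathcal V(\zeta)$ lies in the basin of $\zeta$ for all sufficiently large $n$.*

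**Proof.** Scale so that $R=1$. Since $\zeta$ is simple, the $f_i$ generate the maximal ideal at $\zeta$. There is no other zero in $B(x_*,\rho(x_*))$. By (A), $z_j-\zeta_j=F\cdot G_j$ on this ball.

Fix $r'\in(r,\rho(x_*))$. For $x$ near $x_*$, the $G_j$ are uniformly bounded on $B(x,r')$, and the constant $C_F$ formed at $x$ is uniformly bounded. For $x\ne\zeta$, the seminorms formed at $x$ satisfy $N_n(z_j-\zeta_j)\le Cr^{-n}$ by (2.4) and (2.2). They also satisfy $1/N_n(1)\le C|x-\zeta|^{n+1}$ by (2.6). Now (3.3) gives (4.6). Taking $x_*=\zeta$ gives the order.

Let $K\subset\mathcal V(\zeta)$ be compact, and let $D\subset\mathcal V(\zeta)$ be a closed ball centred at $\zeta$. A finite covering and (4.6) give $|\Phi_n(x)-\zeta|\le C\theta^n|x-\zeta|$ on $K\cup D$, for some $\theta<1$. For large $n$, the map $\Phi_n$ thus sends $K\cup D$ into $D$ and at least halves the error. ∎

Next we extend Hadamard's theorem. Let $M_n$ be the matrix with entries

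$$[M_n]_{(i,\beta),\alpha}=\Big(\frac{|\beta|!\,\alpha!}{\beta!\,|\alpha|!}\Big)^{1/2}f_{i,\alpha-\beta},\qquad|\alpha|,|\beta|\le n,\tag{4.7}$$

where $f_{i,\alpha-\beta}=0$ unless $\alpha\ge\beta$ componentwise. Let $\sigma_{1,n}\le\sigma_{2,n}\le\cdots$ be its singular values.

The multiplicity of a zero $\zeta$ is $\dim\mathcal O_\zeta/(f_1,\dots,f_m)$. It is infinite exactly when $\zeta$ is not isolated [6]. Let $\delta_k$ be the supremum of the radii $r\le R$ for which the zeros in $B(x,r)$ have total multiplicity less than $k$.

**Theorem 4.3.** *If $\bar B(x,R)\subset\Omega$ and $F(x)\ne0$, then for every $k\ge1$*

$$\lim_{n\to\infty}\sigma_{k,n}^{1/n}=\frac{\delta_k}R,\qquad\lim_{n\to\infty}\varepsilon_n(x)^{1/n}=\min\Big\{1,\frac{\operatorname{dist}(x,Z)}R\Big\}.$$

**Proof.** Take $x=0$ and $R=1$. In orthonormal bases, $M_n$ is the transpose of the surjection $T_n:\mathcal P_n^m\to\mathcal P_n$ given by $T_ng=p_n(F\cdot g)$. For $h\in\mathcal P_n$ we have $N_n(h)^2=\langle(T_nT_n^*)^{-1}h,h\rangle$.

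Let $0<r<r'<r''<\delta_k$. Let $J$ be the space of holomorphic functions on $B_{r''}$ that lie locally in the ideal of $F$. It is closed and has codimension less than $k$. By (A) and the open mapping theorem for Fréchet spaces, each $h\in J\cap\mathcal P_n$ equals $F\cdot g$ with

$$\sup_{B_{r'}}|g|\le C\sup_{B_{r''}}|h|\le C\|h\|.$$

Hence $N_n(h)\le Cr^{-n}\|h\|$ on a subspace of codimension less than $k$. The minimax principle gives $\sigma_{k,n}\ge cr^n$.

Now let $\delta_k<r<1$. There is a $k$-dimensional space of functionals $D$, each a finite combination of derivatives at zeros in $B_r$, that annihilate every $F\cdot g$ [6]. Fix a norm $|D|$ on this space. If $p_nu=0$, then $\sup_{B_r}|u|\le Cr^n\|u\|$, and so $|D(u)|\le Cr^n|D|\,\|u\|$. Therefore

$$|D(T_ng)|=|D(F\cdot g-T_ng)|\le Cr^n|D|\,\|g\|.$$

For large $n$, the restriction of $D$ to $\mathcal P_n$ has norm at least $c|D|$. The minimax principle gives $\sigma_{k,n}\le Cr^n$. If $\delta_k=1$, use $\sigma_{k,n}\le C_F$ instead. This proves the first limit.

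The second follows from the first, from $\sigma_{1,n}\le\varepsilon_n\le|F(0)|$, and from (2.6). ∎

Unlike König's formula, the step (3.2) involves the complex conjugates of the Taylor coefficients. The last theorem, an instance of Hartogs' phenomenon, shows that complex rational formulas cannot replace it.

**Theorem 4.4.** *Let $d\ge2$. There is a compact family $\mathcal K$ of square systems of degree at most two, each having exactly two zeros, both simple and at different distances from $0$, with the following properties.*

*(i) Let $\Psi=(P_1/Q,\dots,P_d/Q)$, where $P_j$ and $Q$ are polynomials in the Taylor coefficients at $0$ and $Q$ does not vanish on $\mathcal K$. Then $\Psi$ misses the nearest zero by at least $3/4$ for some system in $\mathcal K$.*

*(ii) With $R=2$, $\Phi_n(0)$ converges to the nearest zero uniformly on $\mathcal K$.*

**Proof.** Take

$$f_1=(z_1+1)(z_1-b_1),\qquad f_2=(b_1+1)z_2-b_2(z_1+1),\qquad f_j=z_j\quad(j\ge3).$$

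For $b_1\ne-1$ the zeros are $a=(-1,0,\dots,0)$ and $b=(b_1,b_2,0,\dots,0)$, and both are simple. Let $\mathcal K$ correspond to the parameters in

$$\{b_1\in[\tfrac12,2],\ |b_2|=2\}\ \cup\ \{b_1=2,\ |b_2|\le2\}\ \cup\ \{(\tfrac12,0)\}.$$

On the first two sets $|b|\ge2$, so the nearest zero is $a$. At the last point it is $b$, and $|a-b|=3/2$.

(i) Regard $Q$ and $\Psi$ as functions of $(b_1,b_2)$. By the argument principle, the number of zeros of $Q(b_1,\cdot)$ in $|b_2|<2$ does not depend on $b_1\in[\frac12,2]$. It is zero at $b_1=2$. So $\Psi(\frac12,\cdot)$ is holomorphic on $|b_2|\le2$. If $|\Psi-a|<3/4$ on the boundary circle, the maximum principle gives the same at the centre, where the error then exceeds $3/4$.

(ii) We have

$$(z_1+1)(z_1-b_1)=f_1,\qquad(b_1+1)(z_1+1)(z_2-b_2)=(z_1+1)f_2+b_2f_1.$$

These identities express $(z_1+1)\langle z-b,b\rangle$ as a combination of $f_1$ and $f_2$. On the first two parameter sets, $|\langle z-b,b\rangle|\ge1$ for $z\in B_{3/2}$. Hence $z_1+1$, and then every $z_j-a_j$, has the form $F\cdot G_j$ with $G_j$ uniformly bounded on $B_{3/2}$. The proof of (4.6) applies with uniform constants. Theorem 4.2 covers the one remaining system. ∎

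**Remark 4.5.** The geometric ratio in Theorem 4.2 cannot be improved in general. For $f=(z-a)(z-b)$ with $0<a<b<R=1$, formula (3.4) gives an error of exact order $(a/b)^n$ at $x=0$. For $a=b$ the error has exact order $1/n$, so no geometric rate can hold in Theorem 4.1. We do not know whether the exponent $1/2$ in (4.1) is optimal.

## 5. Implementation issues

In the unknowns $Y_\alpha=(|\alpha|!/\alpha!)^{1/2}y_\alpha$, problem (3.1) asks to minimize $|M_nY|$ subject to $Y_0=1$. Let $S_n=M_n^*M_n$, which is positive definite when $F(x)\neq0$. Then

$$y_{e_j}=\frac{[S_n^{-1}]_{e_j,0}}{[S_n^{-1}]_{0,0}},\qquad\varepsilon_n^{-2}=[S_n^{-1}]_{0,0}.$$

By (4.7), the entries of $S_n$ do not depend on $n$. If the multi-indices are ordered by degree, $S_n$ is a leading block of $S_{n+1}$. One Cholesky factorization therefore serves all degrees up to $n$, and it can be extended when $n$ is raised.

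```
0. Choose x, n and R, with the closed ball B(x,R) inside Ω.
1. If F(x) = 0, stop.
2. Compute the Taylor coefficients of F(x + Rz) up to degree n.
3. Form M from (4.7) and factor M*M = ΓΓ*, with Γ lower triangular.
4. For j = 0,...,d, solve Γ v_j = b_j, where b_0, b_1, ..., b_d are
   the coordinate vectors of the multi-indices 0, e_1, ..., e_d.
5. For j = 1,...,d, set x_j := x_j + R (v_j* v_0)/(v_0* v_0).
6. To iterate, check that the new closed ball lies in Ω and go to 1.
```

Once the Taylor coefficients are known, a step takes $O\big(m\binom{n+d}{d}^3\big)$ operations. This is polynomial in $n$ for fixed $d$, and polynomial in $d$ for fixed $n$.

Our results concern exact arithmetic. By Theorem 4.3, the condition number of $S_n$ is $(R/\delta_1)^{2n}e^{o(n)}$, so the working precision should grow with $n$.

For real data the step is real. The relevant zeros are still the complex ones, and "almost every" refers to $\mathbb C^d$. At a real starting point, Theorem 4.1 applies when (2.7) holds, which excludes a nearest pair of conjugate zeros.

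## 6. Conclusions

Embedding, truncation and linear relaxation lead to a König theorem for arbitrary holomorphic systems. From almost every complex point, a single step of growing degree converges to the nearest zero, provided that this zero lies inside the chosen ball of holomorphy. For simple zeros the same formula gives iterations of order at least $n+1$, whose basins exhaust the cells $\mathcal V(\zeta)$.

Two questions remain open. One is the behaviour of the steps on the null set where (2.7) fails. The other is the behaviour of the iteration with fixed $n$ near singular zeros.
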